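# On the limits of logarithmic sparsity without eigenvalue conditions

Claude

*Autonomous unpublished manuscript*

## Summary

We study how far eigenvalue conditions can be relaxed when a covariance matrix with a sparse logarithm is estimated from $n$ zero-mean Gaussian observations in dimension $p$. If they are dropped, then for any bound $s\ge2$ on the number of nonzero entries per row, the minimax mean squared error for a diagonal entry of the logarithm is infinite when $p>n$ and is asymptotic to $2/(n-p)$ as $n-p\to\infty$. The latter value is attained by an unbiased estimator that ignores sparsity. When $s=3$ and $p>n$, a log condition number of order $\log^2n$ already precludes consistent estimation of the logarithm and of the concentration matrix. When $s=12$ and $\log p$ is a large multiple of $\log^2 n$, the same holds for a covariance matrix of bounded norm. Complementary upper bounds are sharp up to logarithmic factors on grids. On every other Box–Cox scale, for fixed $s$, the sparse matrix can be estimated in relative spectral norm from $O(\log p)$ observations with no eigenvalue condition.

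*Some key words*: Condition number; Matrix logarithm; Matrix transformation; Minimax lower bound; Sparsity; Unbiased estimation.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent $N_p(0,\Sigma)$ vectors, and write $\Omega=\Sigma^{-1}$ and $L=\log\Sigma$. Battey (2019) proposed estimating a large $\Sigma$ on a scale on which it is sparse, with the logarithm as the main example. A pilot estimator of $L$ is thresholded and then exponentiated. Her conditions for consistency include bounds on the extreme eigenvalues of $L$. These do not follow from sparsity: if $L$ has $s$ nonzero entries per row, each at most one in size, the condition number of $\Sigma$ can be $e^{2s}$.

There are two reasons to hope that such conditions are unnecessary. On the inverse scale, the support of a sparse $\Omega$ can be recovered with no dependence on the condition number (Misra et al., 2020; Kelner et al., 2020). On the logarithmic scale, ill-conditioning only increases the Fisher information. In an eigenbasis of $L$, the information in a symmetric direction $H$ is
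$$\tfrac12\sum_{i,j}H_{ij}^2\{\sinh(d_{ij})/d_{ij}\}^2,\qquad d_{ij}=\{\lambda_i(L)-\lambda_j(L)\}/2,$$
which is smallest at $\Sigma=I$.

We show that the hope is unfounded. Without eigenvalue conditions, a tridiagonal $L$ is to first order as hard to estimate elementwise as an arbitrary one (Theorems 1 and 4). Failure for $p>n$ sets in at a log condition number of order $\log^2n$, and extends to $\Omega$ and, for larger $p$, to $\Sigma$ (Theorems 2 and 3). Theorem 5 gives conditions under which estimation remains possible. Theorem 6 shows that the logarithm is exceptional within the family of Box & Cox (1964).

The logarithmic parametrization goes back to Leonard & Hsu (1992) and Chiu et al. (1996). Battey (2017), Rybak et al. (2024) and Zwiernik (2023) study the structure induced by zeros on this and related scales, and the last two give upper bounds for estimation. We know of no earlier lower bound that quantifies the role of the spectrum in this model. For a sparse $\Sigma$, thresholding is analysed by Bickel & Levina (2008) and shown to be optimal by Cai & Zhou (2012). The closest results on functionals are those of Cai et al. (2015) for $\operatorname{tr}(L)$, and of Koltchinskii (2021) for smooth functionals with bounded spectrum and $p\le n^\alpha$, $\alpha<1$.

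We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius and elementwise norms, $|\cdot|$ for Euclidean length, and $S$ for the sample covariance matrix. A vector is $s$-sparse if it has at most $s$ nonzero entries, and a matrix is $s$-sparse if all its rows are. The class $\mathcal L(s,\beta)$ consists of the symmetric $s$-sparse $p\times p$ matrices with $\|L\|_{\rm op}\le\beta$, where $\beta=\infty$ is allowed. For a graph $\mathcal G$ on $\{1,\dots,p\}$, the class $\mathcal L(\mathcal G,\beta)$ is defined likewise, with off-diagonal support confined to the edges of $\mathcal G$. The condition number of $\Sigma$ is at most $e^{2\beta}$. Throughout, $\nu=n-p+1$, and $C$ and $c$ are positive constants that are absolute unless stated otherwise.

## 2. Lower bounds on the logarithmic scale

### 2.1. General discussion

A regression with as many unknown coefficients as observations carries no information about its error variance. Mixing over the coefficients is a standard way to formalize such statements; see, for example, Verzelen & Gassiat (2018). Our main observation is that a dense regression, with coefficients decaying geometrically along a tree, is statistically indistinguishable from a model whose logarithm is supported on that tree. The log error variance appears as a single entry of $L$. The depth of the tree determines how small this variance must be, and hence the condition number.

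We use two standard facts. By Pinsker's inequality, the total variation distance between samples of size $n$ from $N(0,\Sigma_1)$ and $N(0,\Sigma_2)$ is at most
$$Cn^{1/2}\|\Sigma_1^{-1/2}(\Sigma_2-\Sigma_1)\Sigma_1^{-1/2}\|_{\rm F},\tag{1}$$
and the same bound holds with concentration matrices in place of $\Sigma_1$ and $\Sigma_2$. If $Y$ is an $n\times m$ standard Gaussian matrix with $m\le n$, then
$$\operatorname{pr}\{\operatorname{tr}(Y^TY)^{-1}>n/\eta\}\le n\eta^{1/2},\tag{2}$$
because each diagonal entry of $(Y^TY)^{-1}$ is the reciprocal of a $\chi^2_{n-m+1}$ variable.

*Remark 1.* We do not use the elementwise perturbation result of Battey (2019, Theorem 1), which is incorrect as stated. Let $H$ be symmetric and orthogonal with entries $\pm p^{-1/2}$, and take $\Sigma=I$ and $\hat\Sigma=I+H/2$. Both spectra lie in $[1/2,3/2]$ and $\|\hat\Sigma-\Sigma\|_{\max}\to0$. However, $2\log\hat\Sigma=\log(3/4)I+(\log3)H$ does not tend to zero elementwise.

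### 2.2. Regression along a tree

Fix a rooted tree with $q$ vertices and depth at most $k$. The root is labelled $0$, and vertex $a$ has depth $|a|$ and parent $\pi(a)$. Let $q\eta^2\le1/9$. For vectors $b$ indexed by the non-root vertices, define
$$\bar b_a=\eta^{|a|},\qquad \mathcal B=\{b:|b_a-\bar b_a|\le\bar b_a/2\text{ for all }a\},$$
$$h(b)=(1+|b|^2)^{1/2},\qquad v(b)=(1,b^T)^T/h(b).$$
For $b\in\mathcal B$, the unit vector $v=v(b)$ satisfies $2/5\le v_a/\eta^{|a|}\le3/2$ and $|v-e_0|\le C\eta q^{1/2}$.

**Lemma 1.** *Let $v=v(b)$ and $w=v(b')$ with $b,b'\in\mathcal B$. There is a $q\times q$ matrix $T(v,w)$, vanishing except at $(0,0)$ and on the edges of the tree, such that*
$$T(v,w)w=v,\qquad T(w,v)=T(v,w)^T,\qquad\|T(v,w)-vw^T\|_{\rm F}\le C\eta q^{1/2}.$$

*Proof.* Working from the leaves to the root, define
$$x_a=v_a^2-\sum_{j:\pi(j)=a}y_j,\qquad y_a=w_a^2-\sum_{j:\pi(j)=a}x_j.$$
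By induction, $x_a-y_a$ is the sum of $v_j^2-w_j^2$ over the subtree rooted at $a$, so $x_0=y_0$. Both $|x_a|$ and $|y_a|$ are at most the sum of $\max(v_j^2,w_j^2)$ over that subtree, which is at most $3\eta^{2|a|}$. Put
$$T_{00}=\frac{x_0}{v_0w_0},\qquad T_{a,\pi(a)}=\frac{x_a}{v_aw_{\pi(a)}},\qquad T_{\pi(a),a}=\frac{y_a}{v_{\pi(a)}w_a}.$$
Then $v_a(Tw)_a=x_a+\sum_{j:\pi(j)=a}y_j=v_a^2$ for every $a$. Exchanging $v$ and $w$ exchanges $x$ and $y$, and so transposes $T$. The entries on edges are $O(\eta)$ and $T_{00}=1+O(q\eta^2)$. Hence $T$, like $vw^T$, is within $C\eta q^{1/2}$ of $e_0e_0^T$ in Frobenius norm. $\square$

Set $\tau=\eta^{k+1}$. Let $\mu$ be the law of $b=\bar b+\tau g$, with $g$ standard Gaussian, conditioned on $b\in\mathcal B$. By Chebyshev's inequality, the conditioning changes the law by at most $4q\eta^2$ in total variation.

**Proposition 1.** *Suppose that $2\le q\le n+1$ and $\theta\le2(k+2)\log\eta$, and that $\varepsilon=n\eta^{1/2}+n|\theta|\eta$ is below a sufficiently small absolute constant. There is a prior $\Pi_\theta$ on symmetric matrices supported at $(0,0)$ and on the edges of the tree, under which*
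$$|L_{00}-\theta|\le C\varepsilon,\quad|\theta|\le\|L\|_{\rm op}\le|\theta|+1,\quad e^{-\theta}\le\|\Omega\|_{\rm op}\le2e^{-\theta},\quad\|\Sigma\|_{\rm op}\le2.$$
*The marginal law of the sample is within total variation distance $C\varepsilon$ of a law $P_\theta$. If $q=n+1$, then $P_\theta$ does not depend on $\theta$. Otherwise the family $\{P_\theta\}$ has a sufficient statistic distributed as $e^\theta\chi^2_{n-q+1}$.*

*Proof.* Draw $b$ from $\mu$, and put $v=v(b)$, $\theta'=\theta-2\log h(b)$ and $L=\theta'T(v,v)$. By Lemma 1, $L=\theta'vv^T+R$, where $Rv=0$ and $\|R\|_{\rm F}\le C|\theta|\eta q^{1/2}$. This gives the four displayed properties. Moreover
$$\Omega=e^{-\theta'}vv^T+(I-vv^T)e^{-R}$$
is within $C|\theta|\eta q^{1/2}$, in Frobenius norm, of $\Omega_0=e^{-\theta'}vv^T+I-e_0e_0^T$.

The matrix $\Omega_0$ is the concentration matrix of a regression in which the non-root variables are independent standard normal, the coefficient vector is $-b$ and the error variance is $e^\theta$. In particular $\|\Omega_0^{-1}\|_{\rm op}\le2$. By (1), replacing $\Omega$ by $\Omega_0$ changes the law of the sample by at most $C\varepsilon$. Removing the conditioning on $\mathcal B$ costs no more.

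After these changes, the data are an $n\times(q-1)$ standard Gaussian matrix $Y$ and a response vector $x$ with
$$x\mid Y\sim N(-Y\bar b,\ \tau^2YY^T+e^\theta I_n).$$
Define $P_\theta$ by replacing $I_n$ with the projection $P^\perp$ onto the null space of $Y^T$. Since $e^\theta\le\eta^2\tau^2$, (1) bounds the conditional cost of this by $C\eta^2\operatorname{tr}(Y^TY)^{-1}$. By (2), the unconditional cost is at most $C\varepsilon$. Under $P_\theta$, only $P^\perp x\sim N(0,e^\theta P^\perp)$ involves $\theta$, and $P^\perp$ has rank $n-q+1$. $\square$

### 2.3. Estimation of the logarithm and the concentration matrix

Define the minimax risk for one entry, with no eigenvalue condition, as
$$\mathcal R(n,p,s)=\inf_{\hat L}\ \sup_{L\in\mathcal L(s,\infty)}E(\hat L_{11}-L_{11})^2 .$$

**Theorem 1.** *Let $2\le s\le p$. If $p>n$, then $\mathcal R(n,p,s)=\infty$. If $p\le n$, then*
$$\mathcal R(n,p,s)\ge\operatorname{var}(\log\chi^2_\nu)>2/\nu.$$
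*Both statements remain true if $L$ is known to be tridiagonal.*

Theorem 4 gives $\mathcal R(n,p,p)\le2/(\nu-4)$ for $\nu\ge5$. Thus $\mathcal R(n,p,s)\sim2/(n-p)$ as $n-p\to\infty$, uniformly over $2\le s\le p$.

*Proof.* Apply Proposition 1 to a path with $q=\min(p,n+1)$ vertices, rooted at an endpoint which we take to be coordinate 1. Pad $L$ with zeros if $p>q$. The resulting matrices are tridiagonal and 2-sparse.

Fix $K>0$, and let $\theta$ range over the interval of length $K$ with right endpoint $2(k+2)\log\eta$. As $\eta\to0$, $\varepsilon\to0$ uniformly over this interval. If an estimator has maximum risk $\rho$, its projection onto the interval estimates $\theta$ under $P_\theta$ with risk at most $(\rho^{1/2}+C\varepsilon)^2+CK^2\varepsilon$.

If $p>n$, then $P_\theta$ is free of $\theta$, so $\rho\ge K^2/4$ for every $K$.

If $p\le n$, then $\rho$ is at least the Bayes risk for estimating $\theta$ from $\theta+\xi$, where $\xi\sim\log\chi^2_\nu$, under the uniform prior on an interval of length $K$. This tends to $\operatorname{var}(\xi)$ as $K\to\infty$ (Girshick & Savage, 1951). To see this, reveal $\xi$ whenever $|\xi|>M$. If it is not revealed and the observation lies at least $M$ inside the interval, the posterior variance is $\operatorname{var}(\xi\mid|\xi|\le M)$. Now let $K\to\infty$ and then $M\to\infty$. Finally, $\operatorname{var}(\xi)=\sum_{j\ge0}(\nu/2+j)^{-2}>2/\nu$. $\square$

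The path requires a very large condition number. A branching tree requires far less.

**Theorem 2.** *Suppose that at least $n$ other vertices of $\mathcal G$ lie within distance $k\le n$ of vertex 1, and that $\beta\ge50k\log n$. For any estimators $\hat L$ and $\hat\Omega$,*
$$\sup_{L\in\mathcal L(\mathcal G,\beta)}\operatorname{pr}\{|\hat L_{11}-L_{11}|\ge\max(k\log n,\|L\|_{\rm op}/5)\}\ge\tfrac12-C/n,$$
$$\sup_{L\in\mathcal L(\mathcal G,\beta)}\operatorname{pr}(\|\hat\Omega-\Omega\|_{\rm op}\ge\|\Omega\|_{\rm op}/2)\ge\tfrac12-C/n.$$
*The same bounds hold over $\mathcal L(s,\beta)$ if $s\ge3$, $p>n$, $k=\lceil\log n/\log(s-1)\rceil$ and $\beta\ge50k\log n$.*

For $s=3$ it is enough that $\beta$ be of order $\log^2n$. For $s\asymp n^\alpha$ with any fixed $\alpha>0$, a condition number polynomial in $n$ is enough.

*Proof.* We may assume that $n$ is large. Take a breadth-first subtree with $n+1$ vertices rooted at vertex 1. For the last assertion, take instead a tree with at most $s-1$ children per vertex. Apply Proposition 1 with
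$$\eta=n^{-4},\qquad\theta_1=-8(k+2)\log n,\qquad\theta_2=2\theta_1,$$
padding with zeros. Then $\varepsilon\le C/n$, both priors are supported on the stated class, and their marginal laws are within $C/n$ in total variation.

Under the two priors, $L_{11}$ differs by at least $|\theta_1|-C/n$. The two values of $\|L\|_{\rm op}/5$ each exceed $k\log n$, and their sum is at most $(3|\theta_1|+2)/5$. Similarly, $\|\Omega\|_{\rm op}$ differs by a factor of at least $e^{|\theta_1|}/2$. An estimator within either stated tolerance therefore identifies the prior. The two error probabilities of any test sum to at least $1-C/n$. $\square$

### 2.4. Estimation of the covariance matrix

The preceding examples conceal a small eigenvalue, which has little effect on $\Sigma$ in spectral norm. By coupling many trees, we can also conceal a leading eigenvector.

**Theorem 3.** *There is a constant $C$ such that, if $\beta\ge C\log^2n$ and $p\ge\exp(C\log^2n)$, then as $n\to\infty$*
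$$\inf_{\hat\Sigma}\ \sup_{L\in\mathcal L(12,\beta),\ \|\Sigma\|_{\rm op}\le2}\operatorname{pr}(\|\hat\Sigma-\Sigma\|_{\rm op}\ge1/3)\to1.$$

*Proof.* Take a binary tree with $q=n+1$ vertices and $k=\lceil\log_2n\rceil$. Put $\eta=n^{-4}$ and $N=2(\eta\tau)^{-2}$, so that $N$ is even and $\log N=O(\log^2n)$. For all large even $N$, there is a 3-regular graph on $N$ vertices whose Laplacian $\Lambda$ has second smallest eigenvalue at least an absolute constant $c_0>0$ (Hoory et al., 2006). For $\omega\in\{-1,1\}^N$, let
$$K=-c_0^{-1}(\log N)\operatorname{diag}(\omega)\Lambda\operatorname{diag}(\omega).$$
Then $K$ is 4-sparse, $\|K\|_{\rm op}=O(\log^2n)$ and $\|e^K-\omega\omega^T/N\|_{\rm op}\le1/N$.

Draw $\omega$ uniformly and $b_1,\dots,b_N$ from $\mu$, all independently. Put $v_i=v(b_i)$, and let $L$ have $q\times q$ blocks $K_{ij}T(v_i,v_j)$. This matrix is symmetric and 12-sparse. Its dimension is $Nq$, and it can be padded with zeros.

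Let $V$ be block diagonal with blocks $v_i$. Let $U$ be block diagonal with blocks $U_i$, whose columns form an orthonormal basis of $v_i^\perp$. Lemma 1 gives $LV=VK$, so
$$\Sigma=Ve^KV^T+Ue^RU^T,\qquad R=U^TLU.$$
Each block row of $R$ has at most four nonzero blocks, each of Frobenius norm at most $\zeta=Cn^{-7/2}\log^2n$. Hence $\|L\|_{\rm op}=O(\log^2n)$ and $\|\Sigma\|_{\rm op}\le2$. Since $|v_i-e_0|=o(1)$, the submatrix of $\Sigma$ indexed by the roots is within $o(1)$ of $\omega\omega^T/N$ in spectral norm.

We claim that, with $b_i$ integrated out, changing the sign of $\omega_i$ changes the law of the sample by $o(1)$ in total variation, uniformly in $i$, $\omega$ and the other $b_j$. This change of sign is equivalent to negating block $i$ of every observation. It therefore suffices to approximate the law of the sample by one that is invariant under this negation. We do so in three steps.

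First, each observation has the form $Vz+Uy$, with $z\sim N(0,e^K)$ and $y\sim N(0,e^R)$ independent. Set block row and column $i$ of $R$ to zero. By (1), this costs $O(n^{1/2}\zeta)=o(1)$. Now $b_i$ and the block $y_i\sim N(0,I)$ are independent of $z$ and of the other blocks of the data. Condition on $z$ and those other blocks, for all $n$ observations. Let $u\in\mathbb R^n$ collect the $n$ values of $z_i$, so that $E|u|^2\le2n/N=n\eta^2\tau^2$.

Second, write block $i$ of the sample as $(x,Y)$, where $x\in\mathbb R^n$ contains the root coordinates and $Y$ is $n\times n$. Then
$$x=-Yb_i+h(b_i)u.$$
Given $b_i$, row $l$ of $Y$ is $N(u_l\bar v,I-\bar v\bar v^T)$, where $\bar v$ is the non-root part of $v_i$ and $|\bar v|\le C\eta q^{1/2}$. Replacing $Y$ by an independent standard Gaussian matrix costs at most $C|\bar v|(|u|+n^{1/2})$, whose expectation is $o(1)$. Removing the conditioning on $\mathcal B$ also costs $o(1)$. We then have
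$$x=-Y[\bar b+\tau\{g-H(g)d\}],\qquad H(g)=h(\bar b+\tau g),\qquad d=(\tau Y)^{-1}u,$$
with $g$ standard Gaussian. By (2), $|d|^2=O_{\rm pr}(n^2\eta)=o_{\rm pr}(1)$.

Third, $|\nabla H|\le1$ and $EH(g)^2\le2$. For $|d|\le1/2$, the map $g\mapsto g-H(g)d$ is a diffeomorphism with Jacobian $1-d^T\nabla H$. Gaussian integration by parts shows that the Kullback–Leibler divergence of its image law from the standard Gaussian law is
$$\tfrac12|d|^2EH^2+E\{-d^T\nabla H-\log(1-d^T\nabla H)\}\le2|d|^2.$$
We may thus set $d=0$ at cost $o(1)$. Block $i$ is now $(-Y(\bar b+\tau g),Y)$, which is independent of the other blocks and invariant under negation. This proves the claim.

For any estimated sign vector $\hat\omega$, the claim gives $E(\hat\omega_i\hat\omega_j\omega_i\omega_j)=o(1)$ uniformly over $i\ne j$. Hence $\hat\omega^T\omega/N\to0$ in probability, and
$$N^{-1}\|\hat\omega\hat\omega^T-\omega\omega^T\|_{\rm op}=\{1-(\hat\omega^T\omega/N)^2\}^{1/2}\to1$$
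in probability. Choose $\hat\omega$ to minimize the spectral distance from $\hat\omega\hat\omega^T/N$ to the root submatrix of $\hat\Sigma$. The triangle inequality then gives $\|\hat\Sigma-\Sigma\|_{\rm op}\ge1/2-o_{\rm pr}(1)$. $\square$

## 3. Upper bounds

### 3.1. An unbiased pilot estimator when $p<n$

Let $X$ be the $p\times n$ data matrix and $Z$ an independent standard Gaussian matrix of the same size. The columns of $X+t^{1/2}Z$ have covariance matrix $\Sigma+tI$, so for $\nu\ge5$ the statistic
$$\hat\Omega_t=(\nu-2)E[\{(X+t^{1/2}Z)(X+t^{1/2}Z)^T\}^{-1}\mid X]$$
is unbiased for $(\Sigma+tI)^{-1}$. The identity
$$\log\Sigma=\int_0^\infty\{(1+t)^{-1}I-(\Sigma+tI)^{-1}\}\,dt\tag{3}$$
suggests the estimator $\hat L=\int_0^\infty\{(1+t)^{-1}I-\hat\Omega_t\}\,dt$.

**Theorem 4.** *Let $\nu\ge5$. For every positive-definite $\Sigma$, the estimator $\hat L$ is defined almost surely and is unbiased for $L$. For every unit vector $v$,*
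$$\operatorname{var}(v^T\hat Lv)\le2/(\nu-4).$$
*If also $\nu\ge16\log n$, then $\|\hat L-L\|_{\max}\le C_0\nu^{-1/2}\log n$ with probability at least $1-1/n$, where $C_0$ is absolute.*

*Proof.* By orthogonal equivariance, in bounding $v^T(\hat L-L)v$ we may take $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. Write $X=\Sigma^{1/2}G$ and $F=(\nu-2)(GG^T)^{-1}-I$.

For $z\in\mathbb C^p$ with all $|z_i|\le1$, let $\Gamma(z)$ be the operator that multiplies a Hermite polynomial in $G$, of degree $d_i$ in row $i$, by $\prod_iz_i^{d_i}$. Mehler's formula (Janson, 1997) gives
$$v^T\{\hat\Omega_t-(\Sigma+tI)^{-1}\}v=\Phi(z)=\sum_{i,j}\frac{a_ia_j}{z_iz_j}\Gamma(z)F_{ij},\tag{4}$$
where $z_i=\{\lambda_i/(\lambda_i+t)\}^{1/2}$ and $a_i=v_i\lambda_i^{1/2}/(\lambda_i+t)$.

For $i\ne j$, $F_{ij}$ is odd in row $i$ and in row $j$, so its Hermite terms have $d_i,d_j\ge1$. The entry $F_{ii}$ is even in row $i$ and, given the other rows, is distributed as $(\nu-2)/\chi^2_\nu-1$, which has mean zero. Its terms therefore have $d_i\ge2$.

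It follows that, for fixed $a$, $\Phi$ is an $L^2$-valued holomorphic function on the unit polydisc, continuous on its closure. By the maximum principle in each variable, its norm is largest at a point with all $|z_i|=1$. There $\Gamma(z)$ is unitary, so the norm equals that of $w^TFw$, where $w_i=a_i/z_i$ and $|w|=|a|$. The second moments of the inverse Wishart distribution (von Rosen, 1988) are
$$E(F_{ij}F_{kl})=\frac{2\delta_{ij}\delta_{kl}+(\nu-2)(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})}{(\nu-1)(\nu-4)}.$$
Thus
$$E|w^TFw|^2=\frac{2|w^Tw|^2+2(\nu-2)|w|^4}{(\nu-1)(\nu-4)}\le\frac{2|a|^4}{\nu-4}.$$
Since $\int_0^\infty|a|^2dt=1$, Minkowski's inequality gives absolute convergence of the integral and the variance bound. Fubini's theorem gives unbiasedness.

For the last assertion let $r=\lceil\log n\rceil\le\nu/8$, and write $\|\cdot\|_r$ for the $L^r$ norm. Chi-squared moments and polarization give $\|u^TFw\|_r\le C(r/\nu)^{1/2}|u||w|$ for real $u$ and $w$. Let $v^{(j)}$ be the restriction of $v$ to $I_j=\{i:e^j\le\lambda_i<e^{j+1}\}$. For $j\le l$, put
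$$\xi=v^{(j)T}(\Sigma+tI)^{-1/2}F(\Sigma+tI)^{-1/2}v^{(l)}.$$
This variable has conditional mean zero given the rows outside $I_j$.

Gaussian hypercontractivity states that $\Gamma(r^{-1/2},\dots,r^{-1/2})$ is a contraction from $L^2$ to $L^r$ (Janson, 1997, Ch. 5). Apply this conditionally to the rows in $I_j$, and use contractivity in $L^r$ on the other rows. This gives
$$\|\Gamma(z)\xi\|_r\le r^{1/2}\max_{i\in I_j}z_i\,\|\xi\|_r\le Cr\nu^{-1/2}\frac{e^{j/2}|v^{(j)}||v^{(l)}|}{(e^j+t)(e^l+t)^{1/2}};$$
when $r^{1/2}\max_{i\in I_j}z_i>1$, the first inequality follows from contractivity alone. The integral over $t$ is at most
$$Cr\nu^{-1/2}(1+l-j)e^{-(l-j)/2}|v^{(j)}||v^{(l)}|.$$
Summing over $j$ and $l$ by the Cauchy–Schwarz inequality gives $\|v^T(\hat L-L)v\|_r\le Cr\nu^{-1/2}$. Markov's inequality bounds the probability of exceeding $e^3$ times this value by $n^{-3}$. Apply this to the $p^2$ vectors $e_i$ and $(e_i\pm e_j)/\surd2$, $i<j$, in the original coordinates. $\square$

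**Corollary 1.** *Suppose that $\nu\ge\max(5,16\log n)$ and $L\in\mathcal L(s,\infty)$. Let $\tilde L$ be $\hat L$ hard-thresholded at $C_0\nu^{-1/2}\log n$, and put $\delta=2C_0s\nu^{-1/2}\log n$. With probability at least $1-1/n$,*
$$\|\tilde L-L\|_{\rm op}\le\delta,\qquad\|e^{\pm\tilde L}-e^{\pm L}\|_{\rm op}\le\delta e^\delta\|e^{\pm L}\|_{\rm op}.$$

*Proof.* On the event in Theorem 4, $\tilde L-L$ is $s$-sparse with entries at most $\delta/s$ in size. For the exponentials, use $e^A-e^B=\int_0^1e^{tA}(A-B)e^{(1-t)B}dt$. $\square$

Thresholding on the logarithmic scale therefore works with no eigenvalue condition once $n-p\gg s^2\log^2n$, provided that this pilot is used. By Theorem 2, nothing works for $p>n$ when $s\ge3$.

### 3.2. Estimation with a bound on the spectrum

Say that a positive-definite matrix $M$ *$\epsilon$-fits* $S$ on a set of coordinates if $|u^T(S-M)u|\le\epsilon u^TMu$ for all $u$ supported on that set. For $\epsilon\le1$ and any fixed set of size $m$, whitening and Vershynin (2018, Theorem 4.6.1) show that, whatever $\Sigma$ may be,
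$$\operatorname{pr}(\Sigma\text{ does not $\epsilon$-fit }S)\le2\exp(Cm-cn\epsilon^2).\tag{5}$$
If two matrices both $\epsilon$-fit $S$ and $\epsilon\le1/3$, their quadratic forms on that set agree within a factor $e^{3\epsilon}$.

The next lemma is a local version of the operator monotonicity of the logarithm. Recovery from graph neighbourhoods has been used in a related quantum problem by Fanizza et al. (2024). For $\beta\ge1$ and $0<\delta\le1/3$, put
$$k(\beta,\delta)=\lceil C\{\beta+\log(1/\delta)\}\log(\beta/\delta)\rceil,$$
with $C$ a sufficiently large constant.

**Lemma 2.** *Let $A$ and $B$ be symmetric with spectral norms at most $\beta$, let $|v|=1$, and let $0\le\epsilon\le1$ and $k=k(\beta,\delta)$. If $u^Te^Bu\le e^\epsilon u^Te^Au$ for all $u$ in the span of $v,Av,\dots,A^kv$, then $v^T(B-A)v\le\epsilon+\delta$.*

*Proof.* Put $A'=A+\epsilon I$ and $t_0=\beta+1+\log(3/\delta)$. By Lemma A1 in the Appendix, there is a polynomial $Q$ of degree at most $k$ with
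$$(1+e^y)\{Q(y)-(1+e^y)^{-1}\}^2\le\delta/(6t_0)\qquad(|y|\le t_0+\beta+1).$$
For $|\log t|\le t_0$, take $u=t^{-1}Q(A'-I\log t)v$. Then
$$v^T(e^B+tI)^{-1}v\ge2u^Tv-u^T(e^B+tI)u\ge2u^Tv-u^T(e^{A'}+tI)u.$$
Completing the square shows that the right-hand side is at least $v^T(e^{A'}+tI)^{-1}v-\delta/(6t_0t)$. By (3),
$$v^T(B-A')v=\int_0^\infty v^T\{(e^{A'}+tI)^{-1}-(e^B+tI)^{-1}\}v\,dt.$$
The range $|\log t|\le t_0$ contributes at most $\delta/3$. The integrand is at most $e^\beta\min(1,t^{-2})$, so each remaining range contributes at most $e^{\beta-t_0}\le\delta/3$. $\square$

Write $\operatorname{vol}(k)$ for the largest number of vertices in a ball of radius $k$ in $\mathcal G$.

**Theorem 5.** *Let $p,s\ge2$, $\beta\ge1$, $0<\delta\le1/3$ and $k=k(\beta,\delta)$. There is an estimator $\hat L$ in the stated class with $\|\hat L-L\|_{\max}\le4\delta$, with probability at least $1-2\exp(-cn\delta^2)$, in each of the following cases:*

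*(i) $L\in\mathcal L(s,\beta)$ and $n\ge C\delta^{-2}s^k\log p$;*

*(ii) $L\in\mathcal L(\mathcal G,\beta)$ with $\mathcal G$ known, and $n\ge C\delta^{-2}\{\operatorname{vol}(k+1)+\log p\}$.*

*Proof.* In case (i), choose any $\hat L$ in the class such that $e^{\hat L}$ $\delta$-fits $S$ on all sets of at most $4s^k$ coordinates. In case (ii), use all balls of radius $k+1$. By (5) and a union bound, $L$ itself qualifies with the stated probability.

Take $v=e_i$ or $v=(e_i\pm e_j)/\surd2$, with $i$ and $j$ adjacent in case (ii). The span in Lemma 2, for either $A=L$ or $A=\hat L$, is supported on one of the chosen sets. Applying the lemma in both directions with $\epsilon=3\delta$ gives $|v^T(\hat L-L)v|\le4\delta$. Polarization completes the proof. $\square$

This estimator and the next are defined by a search, and we make no claim about computing them efficiently.

### 3.3. The other Box–Cox scales

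Apart from its diagonal, $(\Sigma^\alpha-I)/\alpha$ has the same zeros as $\Sigma^\alpha$. The logarithm is its limit as $\alpha\to0$.

**Theorem 6.** *Fix $\alpha\ne0$, $s$ and $\delta>0$. There are constants $C,c>0$, depending only on these, with the following property. If $p\ge2$ and $n\ge C\log p$, there is an estimator $\hat A$ such that, for every positive-definite $\Sigma$ for which $A=\Sigma^\alpha$ is $s$-sparse,*
$$\operatorname{pr}(\|\hat A-A\|_{\rm op}\le\delta\|A\|_{\rm op})\ge1-2e^{-cn}.$$
*The same conclusion holds for estimation of $\Sigma$ if $\alpha>0$, and of $\Omega$ if $\alpha<0$.*

*Proof.* Let $\hat A$ be any $s$-sparse positive-definite $B$ such that $B^{1/\alpha}$ $\epsilon$-fits $S$ on all sets of at most $m$ coordinates. By (5), $A$ qualifies with the required probability for fixed $m$ and $\epsilon$. Suppose that both $A$ and $B$ qualify, and rescale them so that $\max(\|A\|_{\rm op},\|B\|_{\rm op})=1$. Since $\|A-B\|_{\rm op}\le2s\|A-B\|_{\max}$, it suffices to show that $\|A-B\|_{\max}\to0$ as $m\to\infty$ and $\epsilon\to0$, uniformly in $p$, $A$ and $B$.

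Put $\gamma=1/|\alpha|$ and $W=A^\gamma-B^\gamma$. We first show that $\|W\|_{\max}\to0$. For $\alpha>0$ this follows directly from the agreement of quadratic forms on 2-sparse vectors.

For $\alpha<0$, fix $\delta'>0$. The Stone–Weierstrass theorem gives a polynomial $Q$, vanishing at zero to order greater than $\gamma/2$, with $x^{-\gamma}\{Q(x)-x^\gamma\}^2\le\delta'$ on $(0,1]$. For a 2-sparse unit vector $v$, the vector $u=Q(A)v$ is $m$-sparse once $m$ is large. Hence
$$v^TB^\gamma v\ge2e^{-3\epsilon}u^Tv-e^{-6\epsilon}u^TB^{-\gamma}u\ge e^{-3\epsilon}(2u^Tv-u^TA^{-\gamma}u)\ge e^{-3\epsilon}(v^TA^\gamma v-\delta').$$
Exchanging $A$ and $B$, and polarizing, gives $\|W\|_{\max}\to0$.

Next choose a polynomial $P$ with $|P(x^\gamma)-x|\le\delta'$ on $[0,1]$. The difference $P(A^\gamma)-P(B^\gamma)$ is a fixed linear combination of finitely many matrices $A^{j\gamma}WB^{l\gamma}$. For any $\delta''\in(0,1)$, polynomial approximation places each column of $A^{j\gamma}$ and $B^{l\gamma}$ within $\delta''$ of an $m'$-sparse vector. Here $m'$ depends only on $\alpha$, $s$, $P$ and $\delta''$. As $\|W\|_{\rm op}\le1$,
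$$\|A^{j\gamma}WB^{l\gamma}\|_{\max}\le4m'\|W\|_{\max}+3\delta''.$$
Thus $\limsup\|A-B\|_{\max}\le2\delta'$, and $\delta'$ is arbitrary.

For the last assertion use $\hat A^\gamma$. By polynomial approximation, $A\mapsto A^\gamma$ is uniformly continuous in spectral norm on positive-semidefinite matrices of norm at most one, uniformly in $p$. $\square$

## 4. Implications

### 4.1. Bounded entries

The sparsity class of Battey (2019, Condition 2) also bounds the diagonal entries of $L$. This does not remove the obstruction.

**Corollary 2.** *There is a constant $C$ such that the following holds for $p\ge\exp(C\log^2n)$. Over the $(C\log^2n)$-sparse matrices $L$ with $\|L\|_{\max}\le1$ and $\|\Sigma\|_{\rm op}\le2$, none of*
$$\|\hat L-L\|_{\rm op},\qquad\|\hat\Sigma-\Sigma\|_{\rm op},\qquad\|\hat\Omega-\Omega\|_{\rm op}/\|\Omega\|_{\rm op}$$
*tends to zero in probability uniformly, for any choice of estimators.*

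*Proof.* Take the matrices used in Theorem 2, with $s=3$, and in Theorem 3, before padding. They have $\|L\|_{\rm op}\le r$ for an integer $r=O(\log^2n)$. Replace $L$ by $L\otimes J$, where $J$ is the $r\times r$ matrix with all entries $1/r$. The new matrix is $12r$-sparse and has entries at most one in size. A known rotation turns it into $L$ padded with zeros, so the spectral-norm lower bounds are unchanged. $\square$

When $\log p\asymp\log^2n$, this class has $s^2(\log p)/n\to0$, and $S$ is elementwise consistent at rate $\{(\log p)/n\}^{1/2}$. Of the assumptions on $\Sigma$ made by Battey (2019), only the lower bound on its eigenvalues fails.

### 4.2. Sample size as a function of the condition number

Let $n^*$ be the smallest sample size at which some estimator has $\|\hat L-L\|_{\rm op}\le1/10$ with probability at least $2/3$ throughout a given class.

**Corollary 3.** *Fix $D\ge1$ and $s\ge3$, and let $\beta$ be sufficiently large, with constants depending on $D$ or $s$. For $\mathcal L(\mathcal G,\beta)$, where $\mathcal G$ is a known $D$-dimensional grid of side at least $\beta$,*
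$$c(\beta/\log\beta)^D\le n^*\le C\{(\beta\log\beta)^D+\log p\}.$$
*For $\mathcal L(s,\beta)$ with $p\ge\exp(\beta^{1/2})$,*
$$\exp(c\beta^{1/2})\le n^*\le\exp(C\beta\log\beta)\log p.$$

*Proof.* The upper bounds follow from Theorem 5 with $\delta$ a small constant. For the lower bounds apply Theorem 2. On the grid take $k=\lfloor\beta/(50D\log\beta)\rfloor$ and $n\asymp k^D$. For $\mathcal L(s,\beta)$ take $n=\lfloor\exp(c\beta^{1/2})\rfloor$. $\square$

On grids the exponent $D$ is therefore exact. For general supports of bounded degree, the required sample size exceeds every power of the log condition number, but we have not closed the gap between the two bounds. With $s\ge3$ fixed and $n<p\le n^{O(1)}$, consistent estimation of $L$ is possible when $\beta=o(\log n/\log\log n)$ and impossible when $\beta\ge C\log^2n$.

## Appendix

Products of polynomial steps at dyadic scales are in the spirit of the fast decreasing polynomials of Ivanov & Totik (1990). Related approximations to the exponential are used by Bakshi et al. (2024).

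**Lemma A1.** *For $M\ge1$ and $0<\delta\le1/2$, there is a polynomial $Q$ of degree at most $CM\log(M/\delta)$ such that $(1+e^y)\{Q(y)-\phi(y)\}^2\le\delta$ on $[-M,M]$, where $\phi(y)=(1+e^y)^{-1}$.*

*Proof.* We use Bernstein's theorem (Trefethen, 2013, Theorem 8.2). If a function is analytic and bounded by $H$ on $|\operatorname{Im}y|\le w$, then it has a polynomial approximation of degree $k$ on $[-M,M]$ with error at most $2H(M/w)(1+w/M)^{-k}$.

Put $w_0=2\log(18M/\delta)$. Since $|\phi|\le1$ on $|\operatorname{Im}y|\le1$, there is a polynomial $Q_0$ of degree $O(Mw_0)$ with $|Q_0-\phi|\le e^{-2w_0}$ on $[-M,M]$.

For each $w=2^jw_0\le M$, $j\ge0$, consider the standard normal distribution function evaluated at $12(3w/4-y)w^{-1/2}$. It is within $e^{-4w}$ of one for $y\le w/2$, and within $e^{-4w}$ of zero for $y\ge w$. It is bounded by $e^{72w}$ on $|\operatorname{Im}y|\le w$. As $w\ge\log M$, degree $O(M)$ suffices to approximate it within $e^{-4w}$. An affine adjustment gives a polynomial $r_w$ that, on $[-M,M]$, satisfies
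$$0\le r_w\le1,\qquad r_w\ge1-e^{-2w}\ \ (y\le w/2),\qquad r_w\le e^{-2w}\ \ (y\ge w).$$

Let $Q=Q_0\prod_wr_w$, which has the stated degree. For $y\le w_0/2$, we have $|Q-\phi|\le3e^{-2w_0}$. For $w_0/2\le y\le w_0$, we have $|Q|\le|Q_0|\le2e^{-y}$. For $w_0\le y\le M$, choosing $w\le y<2w$ gives $|Q|\le2r_w\le2e^{-y}$. In every case
$$(1+e^y)(Q-\phi)^2\le18e^{-w_0/2}\le\delta.\qquad\square$$
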